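# The Metric Entropy of Sigmoidal Networks with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Summary

We consider networks on $[0,1]^d$ with one hidden layer of $l$ units $\tanh(\gamma z)$ and all weights in $[-A,A]$. We prove lower bounds on the logarithm of their $\epsilon$-covering numbers, and upper bounds that match them up to a factor depending only on $d$. The bounds hold for all $d\ge2$, $l\ge1$, $\gamma A\ge1$ and $\epsilon\le lA/2$. They cover the supremum norm, and the $L_1$ and $L_2$ norms under the worst input distribution. In this range they settle how far the covering estimates of Rao, Protopopescu and Qiao can be improved.

## 1 Introduction

Rao, Protopopescu and Qiao [21] derived sample sizes for the class
$$\mathcal F_A^\gamma=\Big\{x\mapsto\sum_{j=1}^l a_j\tanh\big(\gamma(b_j^Tx+t_j)\big):\ a_j,t_j\in[-A,A],\ b_j\in[-A,A]^d\Big\}$$
from two covering estimates, one in $L_1$ and one in the supremum norm on $[0,1]^d$. The second uses only the Lipschitz constant of the networks, and they asked whether infinite differentiability gives a cover of lower order. We determine the lowest possible order for both estimates.

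The logarithm of the $\epsilon$-covering number is called the *entropy*. It depends only on $l$ and on
$$g=\gamma A,\qquad \eta=\epsilon/(lA).$$
We also put $m=\eta^{-2d/(d+1)}$.

For fixed $d$, the supremum norm estimate in [21] is $O((g/\eta)^d)$. Three standard arguments improve it.

- Discretizing the weights gives $O(l\ln(g/\eta))$; compare Haussler [12]. In $L_1$ one has $O(l\ln(1/\eta))$ (Lugosi and Zeger [15]).
- Local power series, as in Kolmogorov and Tikhomirov [14], give $O(g^d\ln^{d+1}(1/\eta))$.
- Sparse approximation of convex hulls gives $\eta^{-2}$ times logarithmic factors (Bartlett [6]; Alon, Lee and Shraibman [3]). Matoušek's discrepancy bound [18], applied to networks by Ma, Siegel and Xu [16], reduces this to $O(m\ln(g/\eta))$.

The closest sharp result is due to Siegel and Xu [22]: the convex hull of threshold units has entropy of order $m$ in $L_2$ of Lebesgue measure. That class corresponds to unlimited width and slope.

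To state our result, define the *effective width* $\lambda$ by
$$L=\ln(e+m/g^d),\qquad \lambda=\min\{l,\ m,\ (gL)^d\}.$$
For $d\ge2$, $g\ge1$ and $\eta\le1/2$, we prove that the entropy in the supremum norm has order
$$\lambda\ln\frac{em}{\lambda}+\min\Big\{\lambda,\frac1\eta\Big\}\ln g. \tag{1.1}$$
The worst-case entropy in $L_1$ or $L_2$ has the order of the first term alone. Formula (1.1) has four regimes.

| Regime | Order of the entropy in the supremum norm |
|---|---|
| $\lambda=l\le1/\eta$ | $l\ln(g/\eta)$ |
| $\lambda=l\ge1/\eta$ | $l\ln(em/l)+\eta^{-1}\ln g$ |
| $\lambda=m$ | $m+\eta^{-1}\ln g$ |
| $\lambda=(gL)^d$ | $g^dL^{d+1}$ |

The result goes beyond the earlier bounds in the following respects.

(a) **Lower bounds.** They hold at finite width and finite slope, with every weight in $[-A,A]$, and for arbitrarily small $\epsilon$.

(b) **Steep units.** For $l\ge m$, the coefficient of $\ln g$ is $1/\eta$. The bounds listed above give at best $\eta^{-2d/(d+1)}$.

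(c) **Transitions.** No logarithmic factor is lost between regimes. For example, when $l$, $m$ and $g^d$ are comparable, the entropy has order $m$, whereas each supremum norm bound listed above has order at least $m\ln m$.

The constants depend on $d$, and we do not track this dependence. The cases $d=1$ and $g<1$ are not treated.

The main difficulty in the upper bound is that a sigmoidal unit has one more parameter than a half-space. Lemma 3.4 shows that this parameter does not raise the exponent when we cover suitable parts of the *increments* of units.

Section 2 collects the tools. Section 3.1 proves the lower bounds, Sections 3.2–3.4 prove the upper bounds, and Section 3.5 combines them. Section 4 gives consequences for function estimation.

## 2 Preliminaries

Throughout, $d\ge2$, $g\ge1$ and $0<\eta\le1/2$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$.

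Let $\mathcal N_l$ be the class of functions
$$f=\frac1l\sum_{j=1}^la_j\tanh z_j,\qquad |a_j|\le1,$$
where the $z_j$ are affine functions on $\mathbb R^d$. Let $\mathcal N_{l,g}$ be the subclass in which all coefficients of the $z_j$ lie in $[-g,g]$. Then $\mathcal F_A^\gamma=lA\,\mathcal N_{l,g}$.

We write $H(\eta,S,\|\cdot\|)$ for the natural logarithm of the least number of closed $\eta$-balls that cover $S$. The supremum norm on $[0,1]^d$ is $\|\cdot\|_\infty$, and that on a finite set $G$ is $\|\cdot\|_G$.

Centers of balls are arbitrary. Requiring them to lie in $S$ costs a factor of two in the radius. Our upper bounds change only by a constant factor when the radius does, so it suffices to construct covers of radius $C\eta$, and the theorems hold under either convention.

The function $E(s)=s\ln(em/s)$ increases on $[1,m]$. Since $m\eta\ge\eta^{-1/3}$,
$$\min\{s,1/\eta\}\ln(1/\eta)\lesssim E(s)\qquad(1\le s\le m). \tag{2.1}$$
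Since $m/g^d\le L^dm/\lambda$, we have $L\le d\ln L+\ln(4m/\lambda)$. Hence
$$\lambda^{1/d}/g\le L\lesssim\ln(em/\lambda). \tag{2.2}$$

An $M$-element set has $\binom{M+s}{s}\le(e+eM/s)^s$ multisets of size at most $s$. In particular, at most $\binom{2M+s}{s}$ vectors of $\mathbb Z^M$ have $\ell_1$ norm at most $s$.

We use three known results.

**(F1) Packing** (Haussler [13]). Let $\theta$ range over an affine space of dimension $k\le d+1$. Consider the functions $x\mapsto\sigma_x(\ell_x(\theta))$, where each $\ell_x$ is affine and each $\sigma_x:\mathbb R\to[-1,1]$ is nondecreasing. This class has pseudo-dimension at most $k$. Hence, for any probability measure and $0<v\le2$, a subset with pairwise $L_1$ distances at least $v$ has at most $Cv^{-k}$ members.

**(F2) Cuttings** (Chazelle and Friedman [10]; Matoušek [17]). Given finitely many weighted hyperplanes and $r\ge1$, one can cover $\mathbb R^d$ by at most $Cr^d$ closed, full-dimensional, possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex carry at most a fraction $1/r$ of the total weight.

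**(F3) Maurey's lemma** [19]. Let $U$ be a finite set of vectors of norm at most $u$ in a Hilbert space. Every point of its absolutely convex hull $\operatorname{aco}U$ is within $u/\sqrt s$ of an average of $s$ elements of $\pm U\cup\{0\}$.

Part (a) of the next lemma is the chaining argument of Ball and Pajor [5] and Carl [9]. Let $\Sigma_l(D)$ denote the set of sums $\sum_{j=1}^lc_jv_j$ with $v_j\in D$ and $\sum|c_j|\le1$.

**Lemma 2.1** *Let $D$ be a set of vectors of norm at most $u$ in a Hilbert space. Suppose that, for every $J\ge1$, it is covered by at most $NJ^p$ balls of radius $u/J$. Then for $r,J\ge1$, with constants depending on $p$,*

(a) $H(u/\sqrt r,\operatorname{aco}D,\|\cdot\|)\lesssim r\ln(e+N/r)$;

(b) $H(u/(J\sqrt l),\Sigma_l(D),\|\cdot\|)\lesssim l\ln\big(eJ(1+N/l)\big)$.

**Proof:** Let $D_0=\{0\}$. For $k\ge1$ let $D_k$ be a smallest set of centers for radius $u2^{-k}$. Each point of $D_k$ has a parent in $D_{k-1}$ within distance $3u2^{-k}$. Let $U_k$ be the set of differences between points of $D_k$ and their parents. Let $V_k$ be the closure of $\sum_{i>k}\operatorname{aco}U_i$.

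For $2^j\le r$, apply (F3) to $U_{k+j}$ with $s=\lceil r2^{-j}\rceil$, and discard the remaining summands. The errors add up to at most $Cu2^{-k}/\sqrt r$. Counting multisets gives
$$H(Cu2^{-k}/\sqrt r,V_k,\|\cdot\|)\lesssim r\ln(e+N2^{pk}/r). \tag{2.3}$$
Since $\operatorname{aco}D\subset V_0$, part (a) follows.

For (b), choose $k$ with $J\le2^k<2J$. The set $\Sigma_l(D)$ lies in the closure of $\Sigma_l(D_k)+V_k$. Round the coefficients in $\Sigma_l(D_k)$ toward zero to multiples of $1/(Jl)$. There are at most $\binom{|D_k|+l}{l}(CJ)^l$ outcomes, and the rounding error lies in $J^{-1}V_0$. Finally, cover $V_k$ and $J^{-1}V_0$ by (2.3) with $r=l$. □

A class $S\subset\mathbb R^M$ *shatters* a set $T$ of coordinates *with margin* $u$ if there are levels $y_i$ with the following property. For every choice of signs $s_i$, some $f\in S$ satisfies $s_i(f_i-y_i)\ge u$ for all $i\in T$. The next proof combines the counting of shattered pairs in [1] with the halving argument in [2].

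**Lemma 2.2** *Let $S\subset\mathbb R^M$ lie in an $\ell_\infty$ ball of radius $2u$, and let $v\ge1$ be an integer. If $S$ shatters no set of more than $v$ coordinates with margin $u/4$, then $H(u,S,\ell_\infty)\lesssim v\ln^2(e+M/v)$.*

**Proof:** Move the center of the ball to the origin, and replace $f$ by $q=(\lfloor2f_i/u\rfloor)_i\in\{-4,\dots,4\}^M$. For a class $Z$ of such vectors, let $s(Z)$ count the pairs $(T,y)$, $y\in\mathbb Z^T$, that $Z$ shatters with margin 1. The empty pair is counted when $Z\ne\emptyset$. For the initial class, $s(Z)\le\binom{9M+v}{v}$.

Fix a coordinate $i$ and let $Z_a=\{q\in Z:q_i=a\}$. If $a'\ge a+2$, then
$$s(Z)\ge s(Z_a)+s(Z_{a'}).$$
Indeed, pairs shattered by these two subclasses do not involve $i$, and a pair shattered by both can be extended to $i$ with $y_i=a+1$.

To encode $q$, scan the coordinates in order. At coordinate $i$, predict a value $a$ that maximizes $s(Z_a)$ for the current class $Z$. If $|q_i-a|\le1$, do nothing. Otherwise record $(i,q_i)$ and replace $Z$ by $Z_{q_i}$, which at least halves $s(Z)$.

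There are thus at most $Cv\ln(e+M/v)$ records. They allow the scan to be replayed, so they determine every $q_i$ within 1 and every $f_i$ within $u$. Counting the possible sets of records proves the lemma. □

## 3 Covering Numbers of Neural Networks

### 3.1 Lower Bounds

We find units that span a parallelepiped of large volume; compare the use of nearly orthogonal ridge functions in [22]. The bound on the biases is handled by analytic continuation.

Divide $[0,1]^d$ into $q^d$ equal cubes. Let $X_q\subset L_2([0,1]^d)$ be the space of functions that are constant on each cube. Put $\kappa=g/(2\sqrt d)$ and
$$\sigma_{\omega,t}(x)=\tanh\big(\kappa(t-\omega^Tx)\big),\qquad \omega\in S^{d-1}.$$
For $|t|\le2\sqrt d$, this unit belongs to $\mathcal N_{1,g}$.

**Lemma 3.1** *Let $\psi\in X_q$ have integral zero and $\|\psi\|_2=1$. If $(\omega,t)$ is uniform on $S^{d-1}\times[-2\sqrt d,2\sqrt d]$, then*
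$$\mathbb E\langle\psi,\sigma_{\omega,t}\rangle^2\ge cq^{-d-1}e^{-Cq/g}.$$

**Proof:** Put $F_\omega(t)=\langle\psi,\sigma_{\omega,t}\rangle$ for all real $t$. This function decays exponentially, because $\int\psi=0$. The Fourier transform of $\operatorname{sech}^2$ is $\pi s/\sinh(\pi s/2)$, so
$$|\widehat F_\omega(s)|=\frac{\pi|\hat\psi(s\omega)|}{\kappa|\sinh(\pi s/2\kappa)|}\ge\frac{2|\hat\psi(s\omega)|}{|s|}e^{-\pi|s|/2\kappa}.$$
The function $\hat\psi$ is the transform of one small cube times a trigonometric polynomial of period $2\pi q$ in each variable. On $[-\pi q,\pi q]^d$ the first factor has modulus at least $(2/\pi)^dq^{-d}$. Parseval's identity therefore gives $\int_{[-\pi q,\pi q]^d}|\hat\psi|^2\ge c$. By Plancherel's theorem and polar coordinates,
$$\mathbb E_\omega\int_{\mathbb R}F_\omega^2\,dt\gtrsim\int|\hat\psi(\xi)|^2|\xi|^{-d-1}e^{-\pi|\xi|/\kappa}\,d\xi\gtrsim q^{-d-1}e^{-Cq/g}. \tag{3.1}$$

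We must now restrict the range of $t$. Let $I_\omega=\int_{|t|\le2\sqrt d}F_\omega^2\,dt$ and $I=\mathbb E_\omega I_\omega$. Put
$$\zeta=e^{-2\kappa(t-\sqrt d)},\qquad b(x)=e^{-2\kappa(\sqrt d-\omega^Tx)}\in(0,1].$$
Then
$$F_\omega(t)=\zeta\,\Gamma(\zeta),\qquad \Gamma(\zeta)=-2\int\frac{\psi(x)b(x)}{1+\zeta b(x)}\,dx.$$
The function $\Gamma$ is holomorphic and bounded by 4 in the disc $|\zeta-\frac12|<1$. The interval $\sqrt d\le t\le2\sqrt d$ corresponds to $e^{-g}\le\zeta\le1$, which contains $[\frac12,1]$. Hence $\int_{1/2}^1\Gamma^2\le4\kappa I_\omega$.

The primitive of $\Gamma$ that vanishes at $\frac12$ is thus bounded by 4 in the disc and by $2\sqrt{\kappa I_\omega}$ on $[\frac12,1]$. By the two-constants theorem [20], it is $O((\kappa I_\omega)^{\theta/2})$ on $|\zeta-\frac12|\le\frac34$, for an absolute $\theta\in(0,1)$. Cauchy's estimate then gives $\Gamma^2\lesssim(\kappa I_\omega)^\theta$ on $[0,1]$. Therefore
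$$\int_{2\sqrt d}^\infty F_\omega^2\,dt\lesssim\kappa^{-1}e^{-2g}(\kappa I_\omega)^\theta\lesssim e^{-2g}I_\omega^\theta.$$
The other tail is symmetric. By (3.1) and Jensen's inequality,
$$I+e^{-2g}I^\theta\gtrsim q^{-d-1}e^{-Cq/g}.$$
If the first term on the left is the larger, we are done. Otherwise $I^\theta\gtrsim(g/q)^{d+1}e^{-Cq/g}\gtrsim e^{-C'q/g}$, which also suffices. □

**Lemma 3.2** *For Lebesgue measure on $[0,1]^d$, we have $H(\eta,\mathcal N_{l,g},L_1)\gtrsim E(\lambda)$.*

**Proof:** Fix an integer $1\le k\le\lambda$ and let $q=\lceil(2k)^{1/d}\rceil$. Let $\Pi$ be the orthogonal projection onto $X_q$.

We choose units $\sigma_1,\dots,\sigma_k$ successively. At each step, $X_q$ contains $k$ orthonormal functions that are orthogonal to the constants and to the previous $\Pi\sigma_i$. Summing Lemma 3.1 over these functions, we find a unit $\sigma_j\in\mathcal N_{1,g}$ whose projection has distance at least
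$$s=ck^{-1/(2d)}\exp(-Ck^{1/d}/g)$$
from the span of the previous projections.

By using $\lfloor l/k\rfloor$ copies of each unit, $\mathcal N_{l,g}$ contains every sum $(2k)^{-1}\sum a_j\sigma_j$ with $|a_j|\le1$. The projections of these sums form a parallelepiped of $k$-dimensional volume at least $(s/k)^k$. An $L_2$ ball of radius $\eta$ covers volume at most $(C\eta/\sqrt k)^k$ of it.

The map $\Pi$ is an $L_1$ contraction. Rounding coordinates toward zero shows that an $L_1$ ball of radius $\eta$ in $X_q$ is covered by $C^k$ balls of the same radius in $L_2$. Hence
$$H(\eta,\mathcal N_{l,g},L_1)\ge k\Big(\frac{d+1}{2d}\ln\frac mk-\frac{Ck^{1/d}}g-C\Big).$$

Take $k=\lfloor c_1\lambda\rfloor$ with a small constant $c_1$. If $k\ge1$, then by (2.2) the bracket is at least $\frac14\ln(em/\lambda)$. If $k=0$, then $E(\lambda)\lesssim\ln(1/\eta)$, and the constant functions in the class already require $\tanh(1)/\eta$ balls. □

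**Lemma 3.3** *If $g\ge\eta^{-4}$, then $H(\eta,\mathcal N_{l,g},\|\cdot\|_\infty)\gtrsim\min\{l,1/\eta\}\ln g$.*

**Proof:** Let $k=\min\{l,\max\{1,\lfloor1/(4\eta)\rfloor\}\}$ and $a=\lfloor l/k\rfloor/l$. Then $1.8a>2\eta$. For each $k$-element subset $S$ of the grid $(4/g)\mathbb Z\cap[0,1]$, the class contains
$$f_S(x)=a\sum_{t\in S}\tanh\big(g(x_1-t)\big).$$
When $x_1$ is midway between consecutive grid points, replacing $\tanh$ by the sign function changes the sum by less than $0.1$. For $S\ne S'$, the two sums of signs differ by 2 at the midpoint following the least element of $S\triangle S'$. So $\|f_S-f_{S'}\|_\infty>2\eta$. Since $4k\le\eta^{-2}\le\sqrt g$, there are at least $(g/4k)^k\ge g^{k/2}$ subsets. □

### 3.2 Increments

Let $Q$ be a finitely supported probability measure on pairs $(x,y)$ of points of $\mathbb R^d$. Put $\chi(s)=\min\{1,\max\{0,(1+s)/2\}\}$. For an affine function $z$, define
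$$\phi_z(x,y)=\tanh z(x)-\tanh z(y),\qquad \psi_z(x,y)=\phi_z(x,y)\,\chi\big(z(x)+z(y)\big).$$
Then $\phi_z=\psi_z-\psi_{-z}$.

Up to a constant factor, $|\psi_z-\psi_{z'}|^2$ is bounded by the sum of the absolute changes in $\tanh z(x)$, $\tanh z(y)$ and $\chi(z(x)+z(y))$. Applying (F1) on three copies of the support of $Q$ gives the following.

$(*)$ If $z$ ranges over an affine space of dimension $k$ and $0<v\le2$, then at most $Cv^{-k}$ functions $\psi_z$ can have pairwise squared $L_2(Q)$ distances at least $v$.

For the class of all units, $(*)$ has exponent $d+1$. We need exponent $d$.

**Lemma 3.4** *For $0<w\le4$, let $\Psi(w)=\{\psi_z:\int|\phi_z|\,dQ\le w\}$. For every $J\ge1$, the set $\Psi(w)$ is covered by $Cw^{-d}J^C$ balls of radius $\sqrt w/J$ in $L_2(Q)$.*

**Proof:** Let $0<\tau\le1/2$. It suffices to find a cover of squared radius $C\tau w$ and size $Cw^{-d}\tau^{-C}$. Put $\Lambda=\ln(1/\tau)$, so that $1-\tanh\Lambda\le\tau$.

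Call a pair *active* for $z$ if $|\phi_z|>\tau$. Call it *soft* if, in addition, $|z(x)|,|z(y)|\le\Lambda+2$. Inactive pairs contribute at most $\tau w$ to $\|\psi_z\|^2$. We cover two parts of $\Psi(w)$ separately.

*Case 1: the soft pairs have measure at most $\tau w$.* Let $S_{z,s}$ be the set of pairs for which exactly one of $z(x),z(y)$ exceeds $s$. Since
$$\int Q(S_{z,s})\operatorname{sech}^2s\,ds=\int|\phi_z|\,dQ\le w,$$
some $s\in[\Lambda,\Lambda+1]$ gives a set $S_z=S_{z,s}$ of measure at most $C\tau^{-2}w$.

Consider an active pair that is not soft and has $\psi_z\ne0$. Since $z(x)+z(y)>-1$, the larger of the two values exceeds $\Lambda+1$. The smaller is at most $\Lambda$, since otherwise the pair would be inactive. So the pair lies in $S_z$. Consequently, the integral of $\psi_z^2$ outside $S_z$ is at most $5\tau w$.

The set $S_z$ is determined by a half-space. After positive scaling, the affine function defining it has a coefficient equal to $\pm1$, unless it is zero. Thus (F1) applies with $k=d$ to each of $2(d+1)$ families, under the average of the two marginals of $Q$. We can therefore select $C(\tau w)^{-d}$ of the sets $S_z$ so that every $S_z$ satisfies $Q(S_z\triangle S)\le\tau w$ for some selected $S$.

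Outside this $S$, approximate $\psi_z$ by zero, with squared error at most $9\tau w$. On $S$, apply $(*)$ to the conditional measure with $k=d+1$ and $v=\tau^3$. This requires $C\tau^{-3(d+1)}$ centers and gives squared error at most $\tau^3Q(S)\lesssim\tau w$.

*Case 2: the soft pairs have measure greater than $\tau w$.* Let $Z$ be a finite family of such $z$ whose functions $\psi_z$ have pairwise squared distances greater than $C_1\tau w$, where $C_1$ is a large constant. It suffices to bound $|Z|$. By averaging, one pair $(x_0,y_0)$ is soft for a subfamily $Z'$ with $|Z'|\ge\tau w|Z|$.

For $z\in Z'$ we have $|z(x_0)-z(y_0)|>\tau$. So we can choose $\alpha\in[1,1+\tau]$ and $\beta\in[0,\tau]$ such that $z'=\alpha z+\beta$ satisfies
$$z'(x_0)-z'(y_0)\in\tau^2\mathbb Z,\qquad z'(x_0)\in\tau\mathbb Z.$$
Both numbers are $O(\Lambda+1)$ in absolute value. Hence the functions $z'$ lie in at most $C\tau^{-5}$ affine spaces of dimension $d-1$.

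Uniformly in $s\in\mathbb R$,
$$|\tanh(\alpha s+\beta)-\tanh s|\lesssim\tau,\qquad|\chi(\alpha s+2\beta)-\chi(s)|\lesssim\tau.$$
Since $\alpha\ge1$, we also have $\alpha\operatorname{sech}^2(\alpha s+\beta)\lesssim\operatorname{sech}^2s$, and so $|\phi_{z'}|\lesssim|\phi_z|$. It follows that
$$|\psi_{z'}-\psi_z|\lesssim\min\{\tau,|\phi_z|\},\qquad\|\psi_{z'}-\psi_z\|^2\lesssim\tau w.$$
For large $C_1$, the functions $\psi_{z'}$ therefore have pairwise squared distances at least $\tau w$. By $(*)$, $|Z'|\lesssim\tau^{-5}(\tau w)^{-(d-1)}$. Hence $|Z|\lesssim\tau^{-5}(\tau w)^{-d}$. □

Fix a representation of each $f\in\mathcal N_l$, and define
$$\rho_f(x,y)=\frac1l\sum_{j=1}^l|\tanh z_j(x)-\tanh z_j(y)|.$$
Note that $|f(x)-f(y)|\le\rho_f(x,y)$.

**Lemma 3.5** *Let $P$ be a set of $M$ pairs, let $0<\delta\le1$, and put $B=M+\delta^{-d}$. Let $\mathcal I$ consist of the vectors $(f(x)-f(y))_{(x,y)\in P}$, where $f\in\mathcal N_l$ and $\rho_f\le\delta$ on $P$. Then for $r,J\ge1$,*

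(a) $H(\sqrt{\delta/r},\mathcal I,\|\cdot\|_P)\lesssim r\ln^3(e+B/r)$;

(b) $H(J^{-1}\sqrt{\delta/l},\mathcal I,\|\cdot\|_P)\lesssim l\ln\big(eJ(1+B/l)\big)$.

**Proof:** Let $Q$ be any probability measure on $P$, and put
$$D=\bigcup_{i\ge0,\ 2^i\delta\le4}2^{-i}\Psi(2^i\delta).$$
By Lemma 3.4, $D$ satisfies the hypothesis of Lemma 2.1 in $L_2(Q)$, with $u=\sqrt{2\delta}$, $N=C\delta^{-d}$ and $p=C$.

For $f$ as in the statement, the numbers $w_j=\int|\phi_{z_j}|\,dQ$ are at most 2 and have average at most $\delta$. Let $i_j\ge0$ be the least integer with $w_j\le2^{i_j}\delta$. Then $l^{-1}\sum_j2^{i_j}\le3$. Since $\phi_z=\psi_z-\psi_{-z}$, we obtain
$$\mathcal I\subset6\,\Sigma_{2l}(D). \tag{3.2}$$

(a) Put $u_r=\sqrt{\delta/r}$. Suppose that $\mathcal I$ shatters $v$ pairs with margin $u_r/4$, and take $Q$ uniform on them. There are at least $e^{v/8}$ sign vectors with pairwise Hamming distances at least $v/4$. They give as many elements of $\mathcal I$ with pairwise $L_2(Q)$ distances at least $u_r/4$. By (3.2) and Lemma 2.1(a), $v\lesssim r\ln(e+B/r)$.

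Apply Lemma 2.2 inside each ball of a cover of radius $2u_r=u_{r/4}$. This gives
$$H(u_r,\mathcal I,\|\cdot\|_P)\le H(u_{r/4},\mathcal I,\|\cdot\|_P)+Cr\ln^3(e+B/r).$$
Iterate until the index falls below 1. At that point the radius exceeds $\delta$, so one ball suffices. Summing the terms proves (a).

(b) Put $u'=J^{-1}\sqrt{\delta/l}$ and take $Q$ uniform on $P$. Apply Lemma 2.1(b) with $CJ\sqrt{1+M/l}$ in place of $J$. At the stated cost, this covers $\mathcal I$ by Euclidean balls of radius $u'\sqrt l$ in $\mathbb R^M$.

In each ball, round the difference from the center toward zero to multiples of $u'$. The resulting integer vector has squared Euclidean norm at most $l$, and hence $\ell_1$ norm at most $l$. There are at most $\binom{2M+l}{l}$ such vectors. □

### 3.3 Finite Sets

To use Lemma 3.5 we need nets for $\rho_f$. These depend on $f$, so we must also count them. We use iterative reweighting (Clarkson [11]). Braverman, Kol, Moran and Saxena [8] use a related device to save communication in problems about half-spaces.

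**Lemma 3.6** *Let $G\subset\mathbb R^d$ be finite, $0<\delta\le1$ and $R\ge8$. There is a family $\mathcal M$ of maps $\pi:G\to G$, each taking at most $C(R/\delta)^d$ values, such that*
$$\ln|\mathcal M|\lesssim\frac{\ln(2|G|)}{\delta}\cdot\frac{\ln(R/\delta)}{\ln R},$$
*and such that every $f\in\mathcal N_l$ has some $\pi\in\mathcal M$ with $\rho_f(x,\pi x)\le\delta$ for all $x\in G$.*

**Proof:** For each partition of $G$ by a half-space, including the trivial one, fix a hyperplane that induces it and misses $G$. There are $N\le C|G|^d$ of these hyperplanes.

Given $f$, choose $j$ uniformly, and choose $s$ with density $\frac12\operatorname{sech}^2s$. The partition induced by $\{z_j>s\}$ defines a probability measure $\mu_f$ on the hyperplanes. The number $\rho_f(x,y)$ is twice the $\mu_f$-measure of the hyperplanes that separate $x$ from $y$.

Start with all weights equal to 1. For the current weights, take a cutting from (F2) with $r=2R/\delta$, chosen by a fixed rule. If the interior of some simplex is met by hyperplanes of $\mu_f$-measure greater than $\delta/2$, record that simplex, multiply the weights of those hyperplanes by $R$, and repeat.

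Each step multiplies the total weight by at most $e^{\delta/2}$. It also increases the $\mu_f$-average of the logarithms of the weights by at least $(\delta/2)\ln R$. After $T$ steps,
$$T(\delta/2)\ln R\le\ln N+T\delta/2.$$
So the process stops after at most $4\ln N/(\delta\ln R)$ steps.

Assign each point of $G$ to a simplex of the final cutting that contains it. Let $\pi$ send the points assigned to a simplex to one fixed point among them. A hyperplane separating $x$ from $\pi x$ meets the interior of their simplex, so $\rho_f(x,\pi x)\le\delta$. The sequence of records determines $\pi$, and each record has at most $C(R/\delta)^d$ possible values. □

The next proof chains over these nets, as in Matoušek's discrepancy argument [18]. It crosses all the intermediate scales in one step, which avoids a second logarithmic factor.

**Lemma 3.7** *Let $\lambda_0=\min\{l,m\}$. For every finite $G\subset\mathbb R^d$,*
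$$H(\eta,\mathcal N_l,\|\cdot\|_G)\lesssim E(\lambda_0)+\min\{l,1/\eta\}\ln(2|G|).$$

**Proof:** Round the output weight of a unit, and its values on $G$, to multiples of $\eta$. The rounded values are determined by the position of the unit's coefficients relative to $C|G|/\eta$ hyperplanes in $\mathbb R^{d+1}$. Therefore
$$H(\eta,\mathcal N_l,\|\cdot\|_G)\lesssim l\ln(2|G|/\eta). \tag{3.3}$$
Together with (2.1), this settles the case $l\le1/\eta$.

Now let $l>1/\eta$. Apply Lemma 3.6 with $\delta=\eta$ and $R=8/\eta$. At a cost of $C\eta^{-1}\ln(2|G|)$ in entropy and $\eta$ in accuracy, we may replace $G$ by a set $G'$ of at most $C\eta^{-2d}$ points. It remains to bound the entropy on $G'$ by $CE(\lambda_0)$.

If $l\le\eta^{-7/6}$, this follows from (3.3), because $m/l\ge\eta^{-1/6}$. So assume $l>\eta^{-7/6}$. Then also $\lambda_0\ge\eta^{-7/6}$.

Let $j_*=\lceil\log_2(1/\eta)\rceil$. For $0\le j\le j_*$, apply Lemma 3.6 to $G'$ with $\delta=2^{-j}$ and $R=8$. The choice of all the maps $\pi_j$ costs $C\eta^{-1}\ln^2(1/\eta)\lesssim\lambda_0$. Fix these maps, and consider only the networks $f$ for which they are valid. The image $G_j$ of $\pi_j$ has at most $C2^{jd}$ points.

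Put
$$K=m/\lambda_0,\qquad j_0=\lfloor d^{-1}\log_2\lambda_0\rfloor,\qquad j_1=\min\{j_*,\ j_0+1+\lceil4\log_2K\rceil\}.$$
Then $j_0<j_1$, and
$$\sqrt{2^{-j_0}/\lambda_0}\lesssim\lambda_0^{-(d+1)/(2d)}\le K\eta. \tag{3.4}$$

We use the levels $0,1,\dots,j_0,j_1,j_1+1,\dots,j_*$. For consecutive levels $j<j'$, consider the pairs $(y,\pi_jy)$ with $y\in G_{j'}$. There are at most $C2^{j'd}$ of them, and $\rho_f\le2^{-j}$ on each. Up to an error $\eta$, every value of $f$ on $G'$ is a value on $G_0$ plus one increment from each of these sets of pairs. The values on $G_0$ cost $C\ln(1/\eta)\lesssim\lambda_0$. We cover the increments in three groups.

*Levels $j=j_0-i$, $i\ge1$.* Lemma 3.5(a) with $r=2^{jd}$ gives accuracy $2^{-j(d+1)/2}\lesssim K\eta2^{i(d+1)/2}$ at cost $C2^{jd}$. Refining each coordinate to accuracy $\eta2^{-i}$ costs a further $C2^{jd}(i+\ln K)$. These costs sum to at most $C\lambda_0\ln(eK)$.

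*The step from $j_0$ to $j_1$.* Here $B\lesssim\lambda_0K^{4d}$. If $\lambda_0=l$, use Lemma 3.5(b) with $J=K$. Otherwise $K=1$, and we use Lemma 3.5(a) with $r=m$. In both cases the accuracy is $C\eta$ by (3.4), and the cost is at most $C\lambda_0\ln(eK)$.

*Levels $j=j_0+i$ with $j_1\le j<j_*$.* Here $K\le2^{i/4}$ and $2^i\le1/\eta$. Use Lemma 3.5(a) with $r=\lambda_02^{-i/4}\ge1$. By (3.4), the accuracy is at most $CK\eta2^{-3i/8}\le C\eta2^{-i/8}$. The cost is at most $C\lambda_02^{-i/4}i^3$.

The errors sum to at most $C\eta$, and the costs to at most $C\lambda_0\ln(eK)=CE(\lambda_0)$. □

### 3.4 Analytic Functions

We now use the smoothness of the units, by applying Lemma 3.7 to each Taylor coefficient.

**Lemma 3.8** *For every $l$, we have $H(\eta,\mathcal N_{l,g},\|\cdot\|_\infty)\lesssim g^dL^{d+1}$.*

**Proof:** Let $h=1/(4dg)$. Take a grid $G$ of at most $Cg^d$ points such that every point of the cube is within $\ell_\infty$ distance $h$ of $G$. Let $\mathcal K\subset\mathbb R^G$ be the convex hull of the vectors $\operatorname{sign}z$, where $z$ is affine and has no zero on $G$.

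Any finite subset of $\mathcal K$ can be approximated arbitrarily well from a single class $\mathcal N_{l'}$. Comparing packings with covers, Lemma 3.7 gives
$$H(s,\mathcal K,\|\cdot\|_G)\lesssim s^{-2d/(d+1)}+s^{-1}\ln(2g)$$
for all $s>0$; for $s\ge1$ the left side is zero.

Put $\eta_0=g^{-(d+1)/2}$. For $s\ge\eta_0$ the right side is at most $Cg^d\eta_0/s$, because $g^d\eta_0=g^{(d-1)/2}\gtrsim\ln(2g)$. For $s<\eta_0$, refine a cover of radius $\eta_0$ coordinate by coordinate. In both cases,
$$H(s,\mathcal K,\|\cdot\|_G)\lesssim g^d\ln(1+\eta_0/s). \tag{3.5}$$

Cauchy's estimate on discs of radius 1 gives $|\tanh^{(k+1)}(s)|\lesssim k!\,e^{-2|s|}$ for $k\ge0$. For $u=\tanh^{(k)}$, the identity
$$u(z)=\frac{u(\infty)+u(-\infty)}2+\frac12\int\operatorname{sign}(z-s)\,u'(s)\,ds$$
then shows that $\tanh^{(k)}\circ z$, restricted to $G$, lies in $Ck!\,\mathcal K$ for every affine $z$.

For $f\in\mathcal N_{l,g}$, $x\in G$ and $y\in[-1,1]^d$, expand
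$$f(x+hy)=\sum_\alpha c_\alpha(x)y^\alpha,\qquad c_\alpha=\frac1l\sum_ja_j\frac{(h\nabla z_j)^\alpha}{\alpha!}\tanh^{(|\alpha|)}\circ z_j.$$
Since $|\alpha|!/\alpha!\le d^{|\alpha|}$, we have $c_\alpha\in C4^{-|\alpha|}\mathcal K$. Approximate each $c_\alpha$ within $\eta2^{-|\alpha|}$, for a total error of at most $2^d\eta$. By (3.5), the total cost is at most
$$Cg^d\sum_{k\ge0}(k+1)^{d-1}\ln\Big(1+\frac{C\eta_0}{2^k\eta}\Big)\lesssim g^d\ln^{d+1}(e+\eta_0/\eta).$$
Finally, $\eta_0/\eta=(m/g^d)^{(d+1)/(2d)}$. □

### 3.5 Exact Orders

Let $G\subset[0,1]^d$ be finite. If $\lambda=\lambda_0$, apply Lemma 3.7. Otherwise $\lambda=(gL)^d$, and we apply Lemma 3.8 and (2.2). In both cases,
$$H(\eta/4,\mathcal N_{l,g},\|\cdot\|_G)\lesssim E(\lambda)+\min\{\lambda,1/\eta\}\ln(2|G|). \tag{3.6}$$

**Theorem 3.1** *Let $d\ge2$, $l\ge1$, $\gamma A\ge1$ and $0<\epsilon\le lA/2$. With $m$ and $\lambda$ as in Section 1, and constants depending only on $d$,*
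$$H(\epsilon,\mathcal F_A^\gamma,\|\cdot\|_\infty)\asymp\lambda\ln\frac{em}\lambda+\min\Big\{\lambda,\frac{lA}\epsilon\Big\}\ln(\gamma A).$$

**Proof:** We work with $\mathcal N_{l,g}$ at radius $\eta$. Its members are $dg$-Lipschitz for the $\ell_\infty$ distance. The upper bound therefore follows from (3.6), applied to a grid of $C(g/\eta)^d$ points, and (2.1).

Lemma 3.2 gives the first term of the lower bound. If $g<\eta^{-4}$, the second term is at most a constant times the first, by (2.1). Otherwise Lemma 3.3 gives the second term. □

**Theorem 3.2** *Under the same assumptions, for $p=1$ and $p=2$,*
$$\sup_\mu H(\epsilon,\mathcal F_A^\gamma,L_p(\mu))\asymp\lambda\ln\frac{em}\lambda,$$
*where $\mu$ ranges over the probability measures on $[0,1]^d$. Lebesgue measure attains this order.*

**Proof:** The lower bound is Lemma 3.2. For the upper bound, take $T\ge2$ members of $\mathcal N_{l,g}$ with pairwise $L_2(\mu)$ distances greater than $\eta$. Any two of them differ by more than $\eta/2$ on a set of measure at least $3\eta^2/16$. With positive probability, a sample $G$ of $\lceil16\eta^{-2}\ln T\rceil$ points meets all these sets.

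Thus $\ln T$ is bounded by (3.6). Since $E(\lambda)\le m\le\eta^{-2}$, this first gives $\ln T\lesssim\eta^{-2}$, and hence $|G|\lesssim\eta^{-4}$. Then (3.6) and (2.1) give $\ln T\lesssim E(\lambda)$. □

## 4 Function Estimation

Covers in the supremum norm control the probability of a large error at a new point. We use the interpolation model and the symmetrization argument of Anthony and Bartlett [4].

**Theorem 4.1** *Assume the conditions of Theorem 3.1, and let $0<\beta,\delta\le1/2$. Let $f$ be a measurable target, and let $X_1,\dots,X_n$ be iid from any distribution $P_X$ on $[0,1]^d$, where*
$$n\ge\frac C\beta\Big(\lambda\ln\frac{em}\lambda+\min\Big\{\lambda,\frac1\eta\Big\}\ln\frac1\beta+\ln\frac1\delta\Big).$$
*Then, with probability at least $1-\delta$, every $\hat f\in\mathcal F_A^\gamma$ with $\max_i|\hat f(X_i)-f(X_i)|\le\epsilon$ satisfies*
$$P_X\big[|\hat f-f|>3\epsilon\big]\le\beta.$$

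**Proof:** Suppose that some $\hat f$ violates the conclusion. Since $n\ge8/\beta$, a second sample of size $n$ contains at least $\beta n/2$ points with $|\hat f-f|>3\epsilon$, with probability at least $1/2$.

Fix the combined sample $G$ and an $\epsilon$-cover of the class on it. Some center $h$ satisfies $|h-f|\le2\epsilon$ on the whole first sample, and $|h-f|>2\epsilon$ at $\beta n/2$ or more points of the second. Now exchange corresponding points of the two samples at random. For a fixed center, this event has probability at most $2^{-\beta n/2}$.

Put $k=\min\{\lambda,1/\eta\}$. By (3.6), the failure probability is at most
$$2\exp\big(CE(\lambda)+Ck\ln(4n)\big)\,2^{-\beta n/2}.$$
We have $Ck\ln(4n)\le\beta n/8+Ck\ln(C'k/\beta)$, and $k\ln k\lesssim E(\lambda)$ by (2.1). The theorem follows. □

Since $\lambda\le\min\{l,m\}$, this sample size stays bounded as $\gamma\to\infty$, although the entropy in Theorem 3.1 does not.

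**Remark:** For a cost with Lipschitz constant $L_\Theta$, a union bound over a supremum norm cover, as in Theorem 4.2 of [21], gives a sample size of order
$$(L_\Theta lA/\epsilon)^2\big(H+\ln(1/\delta)\big),$$
where $H$ is the entropy at a radius of order $\epsilon/L_\Theta$. Theorem 3.1 gives the least possible order of $H$, and hence the limit of that method. For the expected cost, Rademacher averages [7] are known to replace $H$ by $O(d)$. Since (1.1) tends to infinity as $\eta\to0$, no choice of cover brings the union bound to that order.
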